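# Real zeros and sharp noise limits for a dimerization process under population control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cell-to-cell variability of an irreversible dimerization process is studied when all cells receive the same deterministic control signal. For cells that start empty, and for a wider class of initial laws, the dimer count is shown to be distributed at all times as a sum of independent Bernoulli and Poisson variables, however the reaction rates vary in time. The monomer count has the same form, and the covariance of the two counts is nonpositive. Limits on population control follow. When only production is actuated, every signal that holds the time-averaged dimer mean at $\mu$ gives a time-averaged dimer variance between $3\mu/4$ and $\min\{\mu,\,3\mu/4+O(\sqrt\mu)\}$. The factor $3/4$ is optimal for every $\mu$ and all positive rate constants. For cells that start empty, the monomer variance also stays between two explicit affine functions of the monomer mean. No moment closure or large-volume approximation is used.

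## I. Introduction

A population controller measures an average over many cells and applies one signal to all of them. It can regulate that average, but each cell still deviates from it. For a gene expression network with affine propensities, Briat and Khammash determined which stationary means and variances such a controller can impose [2], [3]. For monomolecular networks the whole distribution is known, and it is Poisson when the cells start empty [4]. With bimolecular reactions, the Poisson form persists only under a balance condition [5] that irreversible dimerization violates.

In [1], and again in [3], Briat and Khammash regulate the mean dimer count of a quadratic network by integral feedback. They treat the monomer variance as an unknown input and bound its equilibrium value by a quantity that grows linearly with the reference. They do not bound the variability of the dimer, which is the controlled species. It is natural to ask how the dimers are distributed across the population, and how much a controller can change this.

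The usual tools answer only part of this question. The linear noise approximation [6] suggests the constants obtained below, but it gives no bound at finite copy numbers. Semidefinite programming gives rigorous stationary bounds, one parameter set at a time [7]. Covariance balances give exact stationary constraints [8], and we use an identity of that kind, but its terms have no evident sign here. The recent noise bounds of [9] concern networks in which each reaction changes a single species.

Our approach is through zeros of generating functions. Heilmann and Lieb [10] proved that the dimer count of an *equilibrium* monomer–dimer system has a generating function with only real zeros. The closest dynamical result is due to Liggett and Vandenberg-Rodes [11], who showed that birth–death chains with constant birth rate and quadratic death rate preserve this property. Together with the thinning relation between coalescing and annihilating particles [12], their theorem essentially gives the monomer part of our result. It says nothing about the dimers, which that relation does not track.

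The goal of this paper is to prove a Heilmann–Lieb theorem for the driven, irreversible, two-species process and to derive its consequences for control. We first show that, from a suitable initial law, the dimer generating function has only real zeros under arbitrary deterministic rates. We then show that no production signal can bring the time-averaged dimer variance below three quarters of the time-averaged mean. At large references, all signals give this same variance to leading order. Finally, we bound the monomer variance at all times and show that its equilibrium value grows only as the square root of the reference.

*Outline:* Section II sets up the problem, Section III contains the results, and Section IV applies them to the example of [1]. The longer proofs are in the Appendix.

## II. Problem statement

### A. The controlled network

The network of [1] is

$$
\emptyset\xrightarrow{k_1}S_1,\qquad S_1+S_1\xrightarrow{b}S_2,\qquad S_1\xrightarrow{\gamma_1}\emptyset,\qquad S_2\xrightarrow{\gamma_2}\emptyset, \tag{1}
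$$

with propensities $k_1$, $\frac b2X_1(X_1-1)$, $\gamma_1X_1$ and $\gamma_2X_2$. Unless stated otherwise, the four rates are arbitrary nonnegative, measurable, locally bounded, deterministic functions of time. This covers any feedback from population statistics in the infinite-population model, such as the integral law of [1]:

$$
\dot I=\mu-\mathbb E[X_2],\qquad k_1=k_c\max\{0,I\}. \tag{2}
$$

Let $x_i$ and $v_i$ be the mean and variance of $X_i$, and define

$$
\sigma:=x_1-v_1,\qquad \eta:=-\operatorname{Cov}(X_1,X_2).
$$

Since $\mathbb E[X_1(X_1-1)]=x_1^2-\sigma$, the means satisfy

$$
\dot x_1=k_1-\gamma_1x_1-b(x_1^2-\sigma),\qquad \dot x_2=\tfrac b2(x_1^2-\sigma)-\gamma_2x_2. \tag{3}
$$

**Problem 1.** Describe the law of the dimer count under an arbitrary control signal, and find the smallest dimer variance compatible with a given mean. △

### B. Bernoulli sums

**Definition 2.** A random variable is a *Bernoulli sum* if its generating function is

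$$
e^{\lambda(z-1)}\prod_i(1-p_i+p_iz),\qquad \lambda\ge0,\quad p_i\in[0,1],\quad \sum_ip_i<\infty .
$$

The $p_i$ are called its *parameters*. △

A Bernoulli sum is thus distributed as a Poisson variable plus independent Bernoulli variables. Its mean exceeds its variance by $\sum_ip_i^2$.

**Assumption 3.** The initial counts $X_1(0)$ and $X_2(0)$ are independent Bernoulli sums, and the parameters of $X_1(0)$ are at most $1/2$. △

Empty cells, independent Poisson counts and the uniform law on $\{0,1\}^2$ all qualify. The total mass $Y:=X_1+2X_2$ increases only through production, so it is dominated by $Y(0)$ plus a Poisson process. Hence the chain does not explode, all its moments are finite, and the moment equations hold for almost every $t$.

### C. Main difficulties

a) System (3) is open, and even the signs of $\sigma$ and $\eta$ are not evident.

b) Removing molecules in pairs can create variability. From some deterministic initial states, the variance of either count can exceed its mean (Remark 10).

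c) The theory of multivariate stable polynomials [13] does not apply directly. Dimerization turns the generating function $z^2$ into $pz^2+(1-p)y$, which has zeros with both $z$ and $y$ in the upper half-plane.

We get around the last point by treating the dimer variable $y$ as a real parameter. We control the zeros in $z$ for every $y\le1$, and recover the zeros in $y$ by counting how many zeros in $z$ cross the point $z=1$.

## III. Main results

### A. The distribution of the counts

**Theorem 4 (Real zeros).** Let Assumption 3 hold. For any rate signals and any $t\ge0$:

a) $X_2(t)$ is a Bernoulli sum, and remains one when conditioned on any value of $X_1(t)$ that has positive probability;

b) $X_1(t)$ is a Bernoulli sum with parameters at most $1/2$;

c) $0\le\eta(t)\le x_1(t)$.

For constant positive rates, the same statements hold for the stationary law. △

*Proof:* See Appendix A.

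In particular,

$$
0\le\sigma\le x_1/2,\qquad 0\le\eta\le x_1,\qquad v_2\le x_2. \tag{4}
$$

The theorem also bounds the fraction of cells that lie far from the mean.

**Corollary 5.** Under Assumption 3, the law of $X_2(t)$ is log-concave and, for $r>0$,

$$
\mathbb P\big(|X_2(t)-x_2(t)|\ge r\big)\le2\exp\Big(-\frac{r^2}{2v_2(t)+2r/3}\Big).
$$

If $v_2(t)>0$, its distribution function is uniformly within $v_2(t)^{-1/2}$ of the Gaussian one with the same mean and variance. △

*Proof:* Apply the Newton, Bernstein and Berry–Esseen inequalities to finite sums of Bernoulli variables (see [16]), and pass to the limit. ∎

### B. Limits on the dimer variance

In this subsection $b,\gamma_1,\gamma_2$ are positive constants and $k_1(t)$ is the control input. Write $\langle f\rangle_T:=\frac1T\int_0^Tf(t)\,dt$ and

$$
s:=\frac{2\gamma_2\mu}{b},\qquad \kappa:=\frac12+\frac{5\gamma_1}{8\gamma_2},\qquad B(\mu):=\min\Big\{\frac\mu4,\ \kappa\Big(\frac12+\sqrt s\Big)\Big\}.
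$$

**Theorem 6 (Three-quarters law).** Let Assumption 3 hold and let $\mu>0$.

a) Every production signal with $\langle x_2\rangle_T\to\mu$ satisfies

$$
\tfrac34\mu\le\liminf_{T\to\infty}\langle v_2\rangle_T\le\limsup_{T\to\infty}\langle v_2\rangle_T\le\tfrac34\mu+B(\mu).
$$

b) For every $\varepsilon>0$ there is a periodic production signal such that, for all large $T$, $|\langle x_2\rangle_T-\mu|\le\varepsilon$ and $\langle v_2\rangle_T\le\frac34\mu+\varepsilon$.

c) If $k_1$ is constant and the stationary dimer mean is $\mu$, then $\frac34\mu<v_2^*\le\frac34\mu+B(\mu)$. The ratio $v_2^*/\mu$ tends to $1$ as $\mu\to0$ and to $3/4$ as $\mu\to\infty$. △

*Proof:* See Appendix B.

At large references, the choice of controller therefore affects the averaged variance only through a term of order $\sqrt\mu$. At small references, rare pulses remove almost a quarter of the variance obtained with constant production, at the price of an oscillating mean.

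When the dimer is not much less stable than the monomer, there are also lower bounds that involve no averaging.

**Proposition 7.**

a) If $\gamma_2\le2\gamma_1$ and the cells start empty, then $v_2(t)\ge x_2(t)/2$ for every production signal and every $t$. The factor $1/2$ cannot be increased.

b) If $\gamma_2\le\gamma_1$, Assumption 3 holds and $x_2(t)\to\mu$, then $\liminf_{t\to\infty}v_2(t)\ge\frac34\mu$. △

*Proof:* See Appendix C.

The next result shows that Theorem 6 applies to the controller of [1], whether or not the loop is stable.

**Proposition 8.** Let Assumption 3 hold. For every $\mu>0$ and $k_c>0$, the integrator state is bounded along any solution of the closed loop (1)–(2). Hence $\langle x_2\rangle_T\to\mu$. △

*Proof:* See Appendix D.

### C. Limits on the monomer variance

**Theorem 9.**

a) Let Assumption 3 hold. For any rate signals, there is a function $\vartheta(t)\in[0,2]$ such that

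$$
\dot\sigma=b(x_1^2-\sigma)-(2\gamma_1+4bx_1-\vartheta b)\sigma. \tag{5}
$$

If the inequalities

$$
\tfrac23x_1-\tfrac1{12}\le v_1\le x_1 \tag{6}
$$

hold at $t=0$, as they do for empty cells, then they hold for all $t\ge0$. For any positive constants $b$ and $\gamma_1$, the slope $2/3$ cannot be increased, whatever the additive constant.

b) For constant positive rates and stationary dimer mean $\mu$, there is $\vartheta\in[0,2]$ such that

$$
x_1^*=\sqrt{s+\sigma^*},\qquad \sigma^*\Big(\frac{2\gamma_1}b+4x_1^*-\vartheta\Big)=s. \tag{7}
$$

In particular $v_1^*\ge\frac34x_1^*-\frac18$, and $v_1^*=\frac34\sqrt s+O(1)$ as $\mu\to\infty$ with $b,\gamma_1,\gamma_2$ fixed. △

*Proof:* See Appendix E.

Equations (3) and (5) form a closed system up to the single bounded parameter $\vartheta$. For comparison, the equilibrium bound of [1] is $v_1^*\le s+1/4$.

### D. Additional remarks

**Remark 10.** Assumption 3 cannot be dropped. Start from two monomers and no dimer, and switch on one reaction at a time.

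First dimerize until the pair has survived with probability $1/4$. The monomer variance is then $3/4$ and its mean is $1/2$. Next remove the dimers and produce a Poisson number of monomers with mean $2$. The factorial moments $m_j$ of $X_1$ now satisfy $m_4-m_2^2=7/4$. A final dimerization phase with $\int b\,dt=\epsilon$ gives

$$
v_2-x_2=\tfrac14\epsilon^2(m_4-m_2^2)+O(\epsilon^3),
$$

which is positive for small $\epsilon$. By continuity, a long but finite degradation phase can replace the complete removal of the dimers. △

**Remark 11.** Suppose $X_2(0)=0$ and fix $t$. Dimer degradation enters only through the probability $\phi(r)$ that a dimer formed at time $r$ survives until $t$. Every nondecreasing $\phi:[0,t]\to[0,1]$ is an almost everywhere limit of functions $\exp(-\int_r^t\gamma_2)$, and the class of laws used in Appendix A is closed under limits. Theorem 4 therefore holds for independent dimer lifetimes with any common distribution. It also shows that the number of dimerization events in any time window is a Bernoulli sum. △

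**Remark 12.** Statement b) of Theorem 4 fails for trimerization. Running $3S_1\to S_3$ to completion on a large Poisson population leaves a monomer law close to the uniform law on $\{0,1,2\}$, and $1+z+z^2$ has nonreal zeros. △

## IV. Example

Take the parameters used in [1], namely $b=3$, $\gamma_1=2$, $\gamma_2=1$ and $\mu=5$, so that $s=10/3$. The left-hand side of the second equation in (7) increases with $\sigma^*$ and decreases with $\vartheta$. Evaluating it at $\vartheta=0$ and $\vartheta=2$ gives $0.369<\sigma^*<0.468$. Hence

$$
1.92<x_1^*<1.95,\qquad 1.48<v_1^*<1.56 .
$$

The bound of [1] is $v_1^*\le43/12\simeq3.58$, and the simulation reported there gives $v_1^*\simeq1.5$.

For the dimer, identity (10) below gives $v_2^*=\frac{15}4+\frac12\sigma^*+\frac32\eta^*$. Together with (4), this yields $3.93<v_2^*\le5$. Since $\gamma_2\le\gamma_1$, Proposition 7 shows that, under Assumption 3, no production signal with $x_2(t)\to5$ can bring the limiting variance below $3.75$.

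## V. Conclusion

From an initial law satisfying Assumption 3, the counts of network (1) remain Bernoulli sums under every deterministic control signal. This supplies the signs that the open moment equations lack, and it identifies $3/4$ as the exact floor for the ratio of time-averaged dimer variance to time-averaged mean.

The results do not cover bursty production, dimer dissociation, or feedback from a single cell or a finite sample, where the input is random. We have also not determined whether the instantaneous bound $v_2\ge x_2/2$ holds when $\gamma_2>2\gamma_1$.

## Appendix

### A. Proof of Theorem 4

Say that a polynomial has *weight* $M$ if

$$
F(z,y)=\sum_{i+2j\le M}c_{ij}z^iy^j,\qquad c_{ij}\ge0,\qquad c_{M0}>0 .
$$

For every $y$, the polynomial $F(\cdot,y)$ then has degree $M$ and leading coefficient $c_{M0}$. Let $\mathcal P$ be the set of generating functions $\mathbb E[z^{X_1}y^{X_2}]$ that have some weight and satisfy:

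- **(Z1)** for every real $y\le1$, all zeros of $F(\cdot,y)$ are real;
- **(Z2)** for $0\le y\le1$, they all lie in $(-\infty,-\sqrt y\,]$.

**Lemma 13.** If $F\in\mathcal P$ has weight $M$, then the following polynomials belong to $\mathcal P$:

a) $(1-p+pz)F(z,y)$, for $0<p\le1/2$;

b) $F(1-p+pz,\,y)$, for $0<p\le1$;

c) $F(z,\,1-p+py)$, for $0<p\le1$;

d) $F+\epsilon(y-z^2)F_{zz}$, for $\epsilon>0$ with $\epsilon M(M-1)<1$. △

*Proof:* Each is a probability generating function, of weight $M+1$ in case a) and $M$ otherwise.

In a), the new zero is $-(1-p)/p\le-1$. In b), a zero $\zeta$ moves to $1-(1-\zeta)/p$, which is real, and at most $\zeta$ when $\zeta\le1$. In c), the value $y$ is replaced by a value in $[y,1]$, so both conditions persist.

For d), we may assume $M\ge2$. Fix $y\le1$ and set $f=F(\cdot,y)$ and $h=f+\epsilon(y-z^2)f''$. The polynomial $h$ has degree $M$ and a positive leading coefficient. By continuity of zeros, it suffices to treat the case where the zeros of $f$ are simple and, if $y\ge0$, strictly below $-\sqrt y$.

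Let $\omega_1>\dots>\omega_{M-1}$ be the critical points of $f$. They interlace its zeros, so

$$
(-1)^jf(\omega_j)>0,\qquad(-1)^jf''(\omega_j)\le0 .
$$

Moreover $y-\omega_j^2<0$. This is immediate if $y<0$, and follows from $\omega_j<-\sqrt y$ otherwise. Therefore $(-1)^jh(\omega_j)>0$.

Together with the signs of $h$ at $\pm\infty$, this gives one zero in each of the $M$ intervals cut out by the $\omega_j$, which proves (Z1). If $y\ge0$, then $h(-\sqrt y)=f(-\sqrt y)>0>h(\omega_1)$. The largest zero thus lies below $-\sqrt y$, which proves (Z2). ∎

The next lemma transfers the information from $z$ to $y$.

**Lemma 14.** Let $F$ have weight $M$, and suppose that $F(\cdot,y)$ has only real zeros for every $y\le0$. For each $z_0\ge0$, the polynomial $F(z_0,\cdot)$ either vanishes identically or has only real nonpositive zeros. Moreover,

$$
0\le-\partial_y\frac{F_z}F\le\frac{F_z}F\qquad\text{at }(z,y)=(1,1). \tag{8}
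$$

△

*Proof:* The claim is trivial for $M\le1$, so let $d=\lfloor M/2\rfloor\ge1$.

**Step 1. Regularization.** Let $f$ have only real zeros and let $\alpha\ne0$ be real. Since $f'/f$ is strictly decreasing between its poles, $f+\alpha f'$ has only real zeros. Each zero of $f$ loses one unit of multiplicity, and the remaining zeros are simple. This is the device of Nuij [14].

For $\epsilon>0$, define

$$
G=(1+\epsilon\partial_z)^M(1+\epsilon y\partial_z^2)^dF=\sum g_{ij}z^iy^j .
$$

Then $G$ has weight $M$, and $g_{M-2d,d}>0$. For $y\le0$ we have $1+\epsilon y\partial_z^2=(1-\alpha\partial_z)(1+\alpha\partial_z)$ with $\alpha=\sqrt{\epsilon|y|}$. Hence $G(\cdot,y)$ has $M$ simple real zeros

$$
\zeta_1(y)>\dots>\zeta_M(y),
$$

which depend smoothly on $y\le0$. It suffices to prove the lemma for $G$ and $z_0>0$. The general case follows by letting $\epsilon\to0$, and then $z_0\to0$, using Hurwitz's theorem.

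**Step 2. Counting crossings.** The coefficients of $G$ are nonnegative, so $\zeta_i(0)\le0<z_0$. As $y\to-\infty$,

$$
|y|^{-M/2}\,G\big(|y|^{1/2}z,\,y\big)\longrightarrow\sum_{j=0}^d(-1)^jg_{M-2j,j}\,z^{M-2j}.
$$

The limit has degree $M$. Its zeros are the limits of $\zeta_i(y)/|y|^{1/2}$, so they are real. They are symmetric about the origin, which has multiplicity exactly $M-2d$. Thus exactly $d$ of them are positive, and $\zeta_i(y)\to+\infty$ for $i\le d$.

For each $i\le d$ there is therefore some $y_i<0$ with $\zeta_i(y_i)=z_0$. The $y_i$ are distinct, because the branches $\zeta_i$ never meet. Since $G(z_0,\cdot)$ has degree $d$, the $y_i$ are all its zeros, and they are simple.

**Step 3. Direction of the crossings.** Take $z_0=1$. By Step 2, the branch $\zeta_i$ equals $1$ only at $y_i$. It is above $1$ to the left of $y_i$ and below $1$ to the right, so $\zeta_i'(y_i)\le0$.

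At $(1,y_i)$ we have $G_z\zeta_i'+G_y=0$ and $G_y\ne0$. Hence $r_i:=G_z/G_y>0$ at this point. Partial fractions give

$$
\frac{G_z(1,y)}{G(1,y)}=c+\sum_{i=1}^d\frac{r_i}{y-y_i},
$$

where $c\ge0$ is the limit as $y\to+\infty$. At $y=1$, the negative of the derivative is $\sum_ir_i/(1-y_i)^2$. Since $1-y_i>1$, this lies between $0$ and the value of the function, which is (8). ∎

We now prove the theorem. Dimers present at time $0$ decay independently of everything else. Their survivors form a Bernoulli sum that is independent of $X_1(t)$ and of the new dimers. We may therefore assume $X_2(0)=0$.

Let $\overline{\mathcal P}$ be the set of weak limits of laws with generating function in $\mathcal P$. On a countable space, weak convergence is convergence in total variation, so Markov kernels act continuously. The initial law belongs to $\overline{\mathcal P}$ by Lemma 13a).

*a) One reaction at a time.* Poisson production is a limit of iterates of operation a) in Lemma 13. The two degradations are operations b) and c). On polynomials of weight $M$, dimerization is the matrix exponential of a nonnegative multiple of $(y-z^2)\partial_z^2$, hence a limit of iterates of d). Running any single reaction thus preserves $\overline{\mathcal P}$.

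*b) All reactions together.* Divide $[0,t]$ into $n$ equal intervals, and each interval into four quarters. During the $j$-th quarter, run only the $j$-th reaction, at four times its average rate over the interval. The resulting law at time $t$ belongs to $\overline{\mathcal P}$. As $n\to\infty$, the modified rates remain bounded and their primitives converge uniformly to the original ones.

Kill the process when $Y$ exceeds a level $L$. The killed master equation is a finite linear system whose matrix is linear in the rates. Its solutions are equi-Lipschitz in time, and every limit point solves the system with the original rates. They therefore converge to the solution of that system.

The killing probability is at most $\mathbb P(X_1(0)+N>L)$, where $N$ is an independent Poisson variable with mean $\int_0^tk_1$. This bound does not depend on $n$ and vanishes as $L\to\infty$. Hence the law of $X(t)$ belongs to $\overline{\mathcal P}$. For constant positive rates the chain is ergodic [1, Theorem 3], so its stationary law belongs to $\overline{\mathcal P}$ as well.

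*c) Properties of the limit.* Let $F_n\in\mathcal P$ converge to a law in $\overline{\mathcal P}$. By (Z2) at $y=1$, the monomer marginal of $F_n$ is a finite Bernoulli sum with parameters $1/(1-\zeta)\le1/2$. By Lemma 14, the dimer marginal is a finite Bernoulli sum too.

The variances of these marginals are at most their means, so tightness and Chebyshev's inequality show that the means are bounded. The inequality $\mathbb E[r^X]\le e^{(r-1)\mathbb E[X]}$, valid for Bernoulli sums and $r\ge1$, then bounds all exponential moments uniformly. Consequently $F_n$ converges locally uniformly on $\mathbb C^2$, together with its derivatives.

We use the Laguerre–Pólya theorem [15, Ch. VIII]: a nonzero locally uniform limit of polynomials with only real nonpositive zeros has the form $Cz^me^{\lambda z}\prod_i(1+a_iz)$, with $\lambda,a_i\ge0$ and $\sum_ia_i<\infty$. Both limiting marginals are therefore Bernoulli sums. Hurwitz's theorem keeps the monomer zeros in $(-\infty,-1]$, so the monomer parameters are at most $1/2$. Inequality (8) passes to the limit, where it reads $0\le\eta\le x_1$.

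Finally, by Rolle's theorem, $\partial_z^iF_n$ satisfies the hypotheses of Lemma 14 whenever it is nonzero. Taking $z_0=0$ and passing to the limit proves the statement about the law of $X_2$ given $X_1=i$. ∎

### B. Proof of Theorem 6

Dimerization leaves the total mass $Y$ unchanged. Hence

$$
\begin{aligned}
\tfrac d{dt}\mathbb E[Y]&=k_1-\gamma_1x_1-2\gamma_2x_2,\\
\tfrac d{dt}\operatorname{Var}(Y)&=k_1+\gamma_1x_1+4\gamma_2x_2-2\operatorname{Cov}(Y,\gamma_1X_1+2\gamma_2X_2).
\end{aligned}
$$

Define

$$
W:=\operatorname{Var}(Y)-\mathbb E[Y]=4v_2-2x_2-\sigma-4\eta. \tag{9}
$$

Subtracting the two equations eliminates the input and gives

$$
v_2=\frac34x_2+\frac{\gamma_1}{4\gamma_2}\sigma+\frac{\gamma_1+\gamma_2}{2\gamma_2}\eta-\frac{\dot W}{8\gamma_2}. \tag{10}
$$

By (4), we have $|W|\le\mathbb E[Y]$ and

$$
0\le\langle v_2\rangle_T-\frac34\langle x_2\rangle_T+\frac{W(T)-W(0)}{8\gamma_2T}\le\kappa\langle x_1\rangle_T. \tag{11}
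$$

Equations (3) and (4) also give $\dot x_1\le k_1-bx_1(x_1-\frac12)$. Therefore

$$
k_1\le K\text{ on }[0,t]\quad\Longrightarrow\quad x_1\le\max\big\{x_1(0),\ \tfrac12+\sqrt{K/b}\big\}\text{ on }[0,t]. \tag{12}
$$

*a) Arbitrary signals.* If $\langle f\rangle_T$ converges, then $\int_T^{T+1}f=o(T)$. Applying this to $x_2$ and using $\dot x_2\ge-\gamma_2x_2$ gives $x_2(T)=o(T)$. Averaging the second equation of (3) now gives $\langle x_1^2-\sigma\rangle_T\to s$. By (4) and Jensen's inequality,

$$
\limsup_{T\to\infty}\langle x_1\rangle_T\le\tfrac12+\sqrt s .
$$

Since $x_1\le1+x_1^2-\sigma$, we also obtain $\int_T^{T+1}\mathbb E[Y]=o(T)$. The mean mass decays at rate at most $\bar\gamma:=\max\{\gamma_1,\gamma_2\}$, so $\mathbb E[Y(T)]=o(T)$. Thus $W(T)=o(T)$, and the claim follows from (11) and $v_2\le x_2$.

*b) Pulses.* For large $K$, set $k_1=K$ during the first time unit of each period of length $K/(2\gamma_2\mu)$, and $k_1=0$ otherwise. By (12), $x_1=O(\sqrt K)$. Between pulses $\dot x_1\le-\gamma_1x_1$, so the integral of $x_1$ over a period is $O(\sqrt K)$. Hence

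$$
\limsup_{T\to\infty}\langle x_1\rangle_T=O(K^{-1/2}).
$$

The input is bounded, so $\mathbb E[Y]$ and $W$ are bounded. Averaging the equation for $\mathbb E[Y]$ gives $\gamma_1\langle x_1\rangle_T+2\gamma_2\langle x_2\rangle_T\to2\gamma_2\mu$. The claim follows from (11) when $K$ is large enough.

*c) Constant signals.* At stationarity $\dot W=0$ and $x_1^{*2}-\sigma^*=s$, so $x_1^*\le\frac12+\sqrt s$. The bounds follow from (4) and (10). The lower one is strict because $\sigma^*>0$ by (7). The limit as $\mu\to\infty$ follows from $B(\mu)=O(\sqrt\mu)$. The limit as $\mu\to0$ follows from $v_2^*\ge\mu-\mu^2$, which holds for any integer-valued variable with mean $\mu$. ∎

### C. Proof of Proposition 7

Combining (9) and (10) in two ways gives

$$
\begin{aligned}
\dot W+\gamma_2W&=4\gamma_2(x_2-v_2)+(2\gamma_1-\gamma_2)\sigma+4\gamma_1\eta,\\
\dot W+2\gamma_2W&=2\gamma_2x_2+2(\gamma_1-\gamma_2)(\sigma+2\eta).
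\end{aligned}
$$

Also, $4v_2\ge2x_2+W$ by (4) and (9).

In case a), $W(0)=0$ and the first right-hand side is nonnegative. Hence $W\ge0$ and $v_2\ge x_2/2$. In case b), the second identity gives $\liminf W\ge\mu$, and so $\liminf v_2\ge3\mu/4$.

For the sharpness in a), take $k_1\equiv K$ and $t=K^{-1/4}$, and let $K\to\infty$. Then $\mathbb E[Y(t)]\sim K^{3/4}$, while $x_1=O(K^{1/2})$ by (12). Hence $x_2(t)\sim K^{3/4}/2$. On $[0,t]$, identity (10) gives $\dot W=O(K^{3/4})$, so $W(t)=O(K^{1/2})$. By (9), $v_2(t)=x_2(t)/2+O(K^{1/2})$. ∎

### D. Proof of Proposition 8

Let $L>\max\{I(0),\mu\}$, and suppose that $I$ first reaches $L+\mu$ at time $t_1$. Since $\dot I\le\mu$, we have $t_1\ge1$ and $I\ge L$ on $[t_1-1,t_1]$. Therefore

$$
\mathbb E[Y(t_1)]\ge k_cL\,\frac{1-e^{-\bar\gamma}}{\bar\gamma}.
$$

On the other hand, $x_1(t_1)=O(\sqrt L)$ by (12). For large $L$ this forces $x_2(t_1)>\mu$, so $\dot I(t_1)<0$. That is impossible at a first passage from below. Thus $I$ is bounded above, and so are $k_1$ and $\mathbb E[Y]$.

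On any interval where $I\le0$, production is off and $\mathbb E[Y]$ decays exponentially. The integral of $x_2$ over such an interval is therefore uniformly bounded, so $I$ is bounded below. Finally, $\langle x_2\rangle_T=\mu-(I(T)-I(0))/T\to\mu$. ∎

### E. Proof of Theorem 9

*a) Arbitrary signals.* Let $p_i\le1/2$ be the parameters of $X_1(t)$. Then $\sigma=\sum_ip_i^2$, and $\tau:=\sum_ip_i^3$ lies in $[0,\sigma/2]$. The second and third factorial moments are

$$
m_2=x_1^2-\sigma,\qquad m_3=x_1^3-3x_1\sigma+2\tau .
$$

The master equation gives $\dot m_2=2k_1x_1-(2\gamma_1+b)m_2-2bm_3$. Substituting into $\dot\sigma=2x_1\dot x_1-\dot m_2$ yields

$$
\dot\sigma=-2\gamma_1\sigma+b(x_1^2-\sigma-4x_1\sigma+4\tau).
$$

This is (5) with $\vartheta=4\tau/\sigma$, where we take $\vartheta=0$ if $\sigma=0$.

The upper bound in (6) follows from (4). For the lower bound, put $\Delta=\sigma-x_1/3$. Using $4\tau-\frac43\sigma\le\frac23\sigma\le\frac13x_1$, we obtain

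$$
\begin{aligned}
\dot\Delta&=-\tfrac13(k_1+\gamma_1x_1)-2\gamma_1\Delta+b\big(-4x_1\Delta+4\tau-\tfrac43\sigma\big)\\
&\le-(2\gamma_1+4bx_1)\big(\Delta-\tfrac1{12}\big).
\end{aligned}
$$

Thus the inequality $\Delta\le1/12$ is preserved, and it is equivalent to the lower bound.

For the sharpness, use a large production rate to bring $x_1$ from $0$ to $K$. Then set $k_1=0$ until $x_1=\sqrt K$. During this second phase, the ratio $r=\sigma/x_1\in[0,1/2]$ satisfies

$$
\frac{\dot x_1}{x_1}=-bx_1\big(1+O(K^{-1/2})\big),\qquad \dot r=bx_1\big(1-3r+O(K^{-1/2})\big).
$$

In the variable $u=\log(K/x_1)$, this becomes $dr/du=1-3r+O(K^{-1/2})$ for $0\le u\le\frac12\log K$. At the end of the phase, $r\to1/3$ and $x_1\to\infty$ as $K\to\infty$. Hence $v_1/x_1\to2/3$.

*b) Stationarity.* Setting the derivatives in (3) and (5) to zero gives (7). It follows that

$$
4x_1^*\sigma^*\le s+2\sigma^*=x_1^{*2}+\sigma^*\le x_1^{*2}+x_1^*/2,
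$$

which is the stated lower bound on $v_1^*$. As $\mu\to\infty$, equations (4) and (7) give $x_1^*=\sqrt s+O(1)$ and then $\sigma^*=\frac14\sqrt s+O(1)$. Their difference is $v_1^*$. ∎
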